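# HOW MUCH CAN SLICE WEIGHTS HELP IN ROBUST TENSOR COMPLETION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The slice-weighted tubal nuclear norm (SwTNN) gives each Fourier slice of a tensor its own weight. It outperforms the unweighted norm in experiments, yet its known error bound is smallest at equal weights. This paper determines how far weights can lower the sampling rate needed for exact recovery. For $d\times d\times d_3$ tensors with a fraction $\gamma$ of corrupted observations, the largest gain over all tensors and all weights is $1+\min\{d_3,\sqrt{\gamma dd_3}\}$, up to log factors. On clean data, no weights gain more than a squared logarithm, even when chosen with knowledge of the tensor. For constant $\gamma>0$, weights in $\{1,2\}$ can reduce the sample size for a $d\times d\times d$ tensor of tubal rank one from order $d^3$ to $O(d^2\log^2 d)$. For constant $\gamma>0$ and under a mild size condition, we also find the threshold of every weight vector, and near-optimal weights for every tensor.

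***Index Terms***— robust tensor completion, tensor SVD, slice weights, exact recovery, uncertainty principle

## 1. INTRODUCTION

Multi-way data are often both incomplete and corrupted. A standard approach models them as low-rank under the tensor singular value decomposition (t-SVD) [2] and minimizes the tubal nuclear norm (TNN). Under incoherence conditions, this gives exact recovery from missing entries [3], from gross errors [4], and from both [5].

TNN treats all frequencies alike. Wang et al. [1] introduced SwTNN, which weights them separately, and reported better video inpainting. Fixed [6] and data-dependent [7] frequency weights have since been used with similar success. The theory of [1] does not explain this: its error bound carries the factor $w_{\max}/w_{\min}$, so it favors TNN.

In this paper, we ask by what factor slice weights can reduce the number of samples needed to recover a given tensor. The answer depends on the corruption. Without it, TNN is within a squared logarithm of the best weights for every tensor. This follows from an uncertainty principle that is insensitive to the range of the weights. With corruption, the gain can be polynomial, and we establish upper and lower bounds on it that match up to log factors.

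## 2. PRELIMINARIES AND THE WEIGHTED NORM

### 2.1. Notations

Tensors are real and of size $d_1\times d_2\times d_3$, with $d_1\ge d_2$. The third mode is indexed by $\mathbb Z_{d_3}$, and $\omega=e^{-2\pi\mathrm i/d_3}$. Throughout,
$$n=d_1d_3,\qquad \ell=\log(4n),$$
and $C,c,C_1$ are positive absolute constants. Table 1 collects the remaining notation.

**Table 1: List of notations**

| Notation | Description |
|---|---|
| $\tilde T_k$ | Fourier slice $\sum_t\mathcal T(:,:,t)\,\omega^{kt}$ |
| $\Vert\mathcal T\Vert$ | spectral norm $\max_k\Vert\tilde T_k\Vert$ |
| $\Vert\mathcal T\Vert_1,\ \Vert\mathcal T\Vert_F,\ \Vert\mathcal T\Vert_\infty$ | entrywise norms |
| $\Vert\mathcal T\Vert_{\infty,2}$ | largest Frobenius norm of a slice $\mathcal T(i,:,:)$ or $\mathcal T(:,j,:)$ |
| $\mathcal P_\Omega$ | restriction to the entries in $\Omega$ |

Parseval's identity reads $\langle\mathcal A,\mathcal B\rangle=d_3^{-1}\sum_k\operatorname{tr}(\tilde A_k^H\tilde B_k)$. It also holds tube by tube.

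### 2.2. T-SVD and SwTNN

The t-SVD of the true tensor $\mathcal L^*\ne0$ consists of the compact SVDs $\tilde L^*_k=U_kD_kV_k^H$. Its tubal rank is the largest rank of a Fourier slice.

**Definition 1 (Leverage).** *The leverage of $\mathcal L^*$ is*
$$\mu=\max\Big\{\max_i\frac1{d_3}\sum_k\|e_i^\top U_k\|^2,\ \max_j\frac1{d_3}\sum_k\|e_j^\top V_k\|^2\Big\}.$$

For tubal rank $r$ and standard incoherence $\mu_0$ [5], one has $\mu\le\mu_0r/d_2$. Always $\mu\ge1/n$. Let $\mathcal E$ have slices $\tilde E_k=U_kV_k^H$. By Parseval and Cauchy–Schwarz,
$$\|\mathcal E\|_{\infty,2}^2=\mu,\qquad\|\mathcal E\|_\infty\le\mu.\tag{1}$$

**Definition 2 (SwTNN [1]).** *For positive weights $w_k$, let $\|\mathcal T\|_{w\star}=d_3^{-1}\sum_kw_k\|\tilde T_k\|_*$. The case $w=\mathbf 1$ is TNN, written $\|\cdot\|_\star$.*

Slices $k$ and $-k$ are conjugate, so we assume $w_k=w_{-k}$ without loss of generality.

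**Lemma 1.** *The subdifferential $\partial_w$ of SwTNN at $\mathcal L^*$ consists of the tensors $\mathcal G$ such that, for all $k$,*
$$\|\tilde G_k\|\le w_k,\qquad\tilde G_kV_k=w_kU_k,\qquad\tilde G_k^HU_k=w_kV_k.\tag{2}$$
*These conditions are jointly convex in $(w,\mathcal G)$.*

*Proof.* Subgradients are the tensors of dual norm at most one with $\langle\mathcal G,\mathcal L^*\rangle=\|\mathcal L^*\|_{w\star}$. The dual norm is $\max_k\|\tilde G_k\|/w_k$ [1, Lemma 1]. Under the bound $\|\tilde G_k\|\le w_k$, equality holds exactly when $\operatorname{Re}u^H\tilde G_kv=w_k$ for every singular pair $(u,v)$ of every $\tilde L^*_k$. This is (2). ∎

## 3. ROBUST TENSOR COMPLETION

### 3.1. The Observation Model

We observe $\mathcal P_\Omega(\mathcal L^*+\mathcal S^*)$.

**Assumption 1.** *Let $0<p\le1$ and $0\le\gamma\le1/2$.*

*(I) Each entry belongs to $\Omega$ independently with probability $p$.*

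*(II) Each entry of $\Omega$ belongs to the support $\Gamma$ of $\mathcal S^*$ independently with probability $\gamma$. The nonzero entries of $\mathcal S^*$ have independent uniform signs and arbitrary magnitudes.*

Write $\Sigma=\operatorname{sgn}\mathcal S^*$ and $\Lambda=\Omega\setminus\Gamma$. Given $\Lambda$, each remaining entry is corrupted independently with probability $\eta p$, where $\eta=\gamma/(1-p+\gamma p)$, and $\eta=0$ if $\gamma=0$. Note that $\gamma\le\eta\le1$, and that $\eta\le2\gamma$ when $p\le1/2$.

### 3.2. Problem Formulation

The noiseless counterpart of the estimator in [1] is
$$\min_{\mathcal L}\ \|\mathcal L\|_{w\star}+\lambda\|\mathcal P_\Omega(\mathcal L^*+\mathcal S^*-\mathcal L)\|_1.\tag{3}$$
For $\gamma=0$ and large $\lambda$, this is equality-constrained completion. The tensor $\mathcal L^*$ minimizes (3) if and only if there is a *certificate*
$$\mathcal Y\in\partial_w,\qquad\mathcal Y=\mathcal P_\Omega\mathcal Y,\qquad\mathcal P_\Gamma\mathcal Y=\lambda\Sigma,\qquad\|\mathcal Y\|_\infty\le\lambda.\tag{4}$$

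We say that $w$ *succeeds at rate $p$* if, for some fixed $\lambda>0$, $\mathcal L^*$ is the unique minimizer with probability at least $1/2$. The *threshold* $p_w$ is the infimum of such rates, with $p_w=1$ if there are none. The *gain* of $w$ is $p_{\mathbf 1}/p_w$. The weights may depend on $\mathcal L^*$.

## 4. STATISTICAL PERFORMANCE

Let $g=\min\{d_3,\sqrt{\gamma d_1d_3}\}$.

**Theorem 1 (Upper bound on the gain).** *The following hold for every $\mathcal L^*\neq0$, every $w$ and every $\gamma\in[0,1/2]$.*

*(I) For all $p$ and $\lambda$, the probability that $\mathcal L^*$ minimizes (3) is at most $p/\mu$.*

*(II) $p_{\mathbf 1}\le C\ell^2(1+g)\,p_w$.*

Part (I) is an equality when $\mathcal L^*$ has one nonzero entry, $\gamma=0$, $w=\mathbf 1$ and $\lambda\ge1$. For $\gamma=0$, part (II) limits the gain to $C\ell^2$. The next theorem shows that the factor $g$ is necessary.

**Theorem 2 (Lower bound on the gain).** *Let $d_1=d_2$ and $g\ge C$. There are a tensor $\mathcal L^*$ of tubal rank one and weights $w_k\in\{1,2\}$ such that*
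$$p_{\mathbf 1}\ge c,\qquad p_w\le C\ell^2/g.$$

Since $w=\mathbf 1$ has gain one, the largest gain for square slices is $1+g$, up to a factor $C\ell^2$, for all sizes and all $\gamma\in[0,1/2]$.

To identify good weights for a given tensor, define
$$\rho_w=\inf_{\theta>0,\ \mathcal G\in\partial_w}\Big\{\frac{\#\{k:w_k<\theta\}}{d_3}+\frac{n\|\mathcal G\|_\infty^2}{\theta^2}\Big\}\le1.\tag{5}$$
The first term is the cost of leaving some slices almost unpenalized. The second measures how flat a subgradient can be.

**Theorem 3 (Thresholds of fixed and tuned weights).**

*(I) If $p\ge C\ell^2\rho_w$, then for some $\lambda$, $\mathcal L^*$ is the unique minimizer of (3) with probability at least $1-1/(4n)$.*

*(II) Assume $\gamma d_1\ge C\max\{\ell,d_3/d_2\}$, and let $\mathcal W$ be a convex cone of weight vectors. If $p\le c\gamma\inf_{w\in\mathcal W}\rho_w$, then with probability at least $1/2$ there are no $w\in\mathcal W$ and $\lambda>0$ for which $\mathcal L^*$ minimizes (3).*

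Suppose $\gamma$ is constant and the size condition holds. Taking $\mathcal W$ to be a ray gives $p_w\asymp\rho_w$ up to $\ell^2$. Taking all weights shows that tuning on the observed data gains at most $O(\ell^2)$ over the best fixed weights.

Near-optimal weights are given by the convex program
$$\inf_{w,\ \mathcal G\in\partial_w}\ \frac1{d_3}\sum_k(1-w_k)_++n\|\mathcal G\|_\infty^2.\tag{6}$$
Indeed, its value is at most $\inf_w\rho_w$ by scaling. Conversely, $\theta=1/2$ in (5) shows that $\rho_w$ is at most four times the objective at any feasible pair.

**Remark 1 (Connection with previous works).**

(I) The analysis of SwTNN in [1] bounds the mean squared error and does not give exact recovery. Its minimax statement concerns a worst case over a class, whereas we compare weights on each tensor.

(II) The guarantees for TNN under corruption [4, 5] require joint incoherence, that is, a small $\|\mathcal E\|_\infty$. The tensor in Theorem 2 has no flat TNN subgradient, but the weights create one. This differs from weighted $\ell_1$ minimization with support information [8, 9]: here the weights on the support are no smaller than those off it.

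(III) The lower bounds in [10, 11] exhibit hard matrices within a class. Theorem 1(I) concerns only the programs (3), but applies to every tensor.

**Remark 2 (Limitations).** The log factors are not optimized; for clean matrix completion a single logarithm is now known to suffice [12, 13]. Dense noise is not treated. Program (6) uses $\mathcal L^*$, so it is a benchmark and not an algorithm. Weights that depend on $\Omega$ are covered only by Theorem 3(II), and we leave their gain for $\gamma=0$ open.

## 5. PROOFS

### 5.1. An Uncertainty Principle for Certificates

Fix $w$ and $\lambda$. Let $A$ be an event of positive probability, determined by $(\Omega,\Sigma)$, on which $\mathcal L^*$ minimizes (3). Choose a certificate $\mathcal Y$ for each of the finitely many outcomes in $A$, and set $\mathcal Y=0$ off $A$. By (4), the *mean certificate* $\mathcal G=\mathbb E[\mathcal Y\mid A]$ satisfies
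$$\mathcal G\in\partial_w,\qquad\|\mathcal G\|_\infty\le\lambda p/\mathbb P(A).\tag{7}$$
Define $\mathcal G'\in\partial_{\mathbf 1}$ by $\tilde G'_k=\tilde G_k/w_k$.

**Lemma 2.** $\|\mathcal G'\|_{\infty,2}^2\le p/\mathbb P(A)$.

The proof rescales coordinates to balance leverage scores, in the spirit of Forster [14].

*Proof.* Fix a row index $i$; columns are symmetric. Put $f_k=\mathbb P(A)\|e_i^\top\tilde G'_k\|^2$. We must show that $\sum_kf_k\le pd_3$.

Let $a$ be a positive vector with $\sum_ka_k=1$. For each $j$, the vector $x_j=(\sqrt{a_k}\,\tilde Y_k(i,j)/w_k)_k$ lies in the span of
$$v_t=(\sqrt{a_k}\,\omega^{kt}/w_k)_k,\qquad(i,j,t)\in\Omega.$$
Let $P_j$ be the orthogonal projector onto this span. A cyclic shift of $\Omega$ preserves its law and conjugates $P_j$ by $\operatorname{diag}(\omega^k)$, whose eigenvalues are distinct. Hence $\mathbb EP_j=\operatorname{diag}(\tau_k(a))$, independently of $j$. The $v_t$ are linearly independent and have no zero coordinate. So each $\tau_k$ is positive and continuous in $a$, and $\sum_k\tau_k(a)=pd_3$.

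Put $h_{jk}=\mathbb Ex_{jk}/\tau_k$ and $\Xi=\sum_{j,k}|\mathbb Ex_{jk}|^2/\tau_k$. Since $x_j=P_jx_j$, Cauchy–Schwarz gives
$$\Xi=\mathbb E\sum_j\langle P_jh_j,x_j\rangle\le\Xi^{1/2}\Big(\mathbb E\sum_j\|x_j\|^2\Big)^{1/2}\le\Xi^{1/2}\,\mathbb P(A)^{1/2},$$
where the last step uses $\|\tilde Y_k\|\le w_k$. Also $\Xi=\mathbb P(A)\sum_ka_kf_k/\tau_k$. Therefore
$$\sum_k a_kf_k/\tau_k(a)\le1\quad\text{for every such }a.\tag{8}$$

For $\varepsilon>0$, consider the map
$$a\longmapsto\big((a_kf_k/\tau_k(a)+\varepsilon)/Z(a)\big)_k,$$
where $Z(a)$ normalizes the sum to one. By (8), $Z(a)\le1+d_3\varepsilon$. So this is a continuous self-map of the compact convex set $\{a:\sum_ka_k=1,\ a_k\ge\varepsilon/(1+d_3\varepsilon)\}$. Brouwer's theorem gives a fixed point, at which $f_k\le(1+d_3\varepsilon)\tau_k(a)$ for all $k$. Sum over $k$ and let $\varepsilon\to0$. ∎

*Proof of Theorem 1(I).* By (2), $\|e_i^\top\tilde G'_k\|\ge\|e_i^\top\tilde G'_kV_k\|=\|e_i^\top U_k\|$, and likewise for columns. Thus $\mu\le\|\mathcal G'\|_{\infty,2}^2\le p/\mathbb P(A)$. ∎

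### 5.2. Corruption Reaches Almost Every Frequency

**Lemma 3.** *Let $p\le1/2$ and $\gamma>0$. Put $\kappa=pd_3$ and $\theta_0=\sqrt{\gamma pn/8}$, and fix a set $K$ of $s=\lceil2\kappa\rceil$ frequencies. With probability at least*
$$1-\exp\Big(-\frac{\gamma\kappa d_1d_2}{8(1+6\gamma\kappa)}\Big),$$
*every $\mathcal Y$ supported on $\Omega$ with $\mathcal P_\Gamma\mathcal Y=\Sigma$ satisfies $\max_{k\in K}\|\tilde Y_k\|>\theta_0$.*

*Proof.* Let $a_t=(\omega^{kt})_{k\in K}$, so that $\|a_t\|^2=s$ and $\sum_ta_ta_t^H=d_3I$. Fix a tube $(i,j)$. Let $Q$ project onto the orthogonal complement of $\{a_t:(i,j,t)\in\Lambda\}$. Whatever the values of $\mathcal Y$ on $\Lambda$,
$$\sum_{k\in K}|\tilde Y_k(i,j)|^2\ge\xi_{ij}:=\Big\|\sum_t\Sigma_{ijt}\,Qa_t\Big\|^2.$$

Given $\Lambda$, the mean of $\xi_{ij}$ is $v=\eta\kappa\operatorname{tr}Q\le2\gamma\kappa s$. Expanding in the independent symmetric variables $\Sigma_{ijt}$ bounds its second moment by $sv+3v^2$. Take $u=1/(s(1+6\gamma\kappa))$, so that $u(s+3v)\le1$. Then $e^{-x}\le1-x+x^2/2$ gives $\mathbb E[e^{-u\xi_{ij}}\mid\Lambda]\le1-uv/2$. Moreover, $\mathbb Ev\ge\gamma\kappa(s-\kappa)\ge\gamma\kappa s/2$. Hence $\mathbb Ee^{-u\xi_{ij}}\le e^{-u\gamma\kappa s/4}$.

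The tubes are independent, so Markov's inequality gives $\sum_{ij}\xi_{ij}>d_1d_2\gamma\kappa s/8$ with the stated probability. Finally, $\sum_{ij}\xi_{ij}\le\sum_{k\in K}\|\tilde Y_k\|_F^2\le sd_2\max_{k\in K}\|\tilde Y_k\|^2$. ∎

### 5.3. A Sufficient Condition for Recovery

**Lemma 4.** *Let $\mathcal G\in\partial_w$, $\nu=\|\mathcal G\|_\infty$ and*
$$\alpha=d_3^{-1}\#\{k:w_k<1\}+\|\mathcal G\|_{\infty,2}^2+\nu.$$
*If $p\ge C_1\ell^2(\alpha+\eta n\nu^2)$ and $\lambda=30\nu/p$, then $\mathcal L^*$ is the unique minimizer of (3) with probability at least $1-1/(4n)$. Consequently,*
$$p_w\le C\ell^2(\alpha+\gamma n\nu^2).\tag{9}$$

We apply Gross's golfing scheme [15] on an enlarged tangent space, with the $\ell_{\infty,2}$ norm of Chen [16] and the sign symmetrization of Li [17].

We use Bernstein's inequality [18, Theorem 1.6]. If independent centered $a\times b$ matrices satisfy $\|M_m\|\le B$, and both $\sum\mathbb EM_mM_m^H$ and $\sum\mathbb EM_m^HM_m$ have norm at most $v^2$, then
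$$\mathbb P\Big(\Big\|\sum_m M_m\Big\|\ge x\Big)\le(a+b)\exp\Big(-\frac{x^2}{2v^2+2Bx/3}\Big).$$
Below, "w.h.p." means with probability at least $1-(4n)^{-3}$.

*Proof. Step 1: the enlarged tangent space.* If $w_k\ge1$, let $P_k$ and $Q_k$ project onto the left and right singular vectors of $\tilde G_k$ with singular values above $1/2$. If $w_k<1$, let both be the identity. By (2), their ranges contain those of $U_k$ and $V_k$.

Let $\Pi^\perp$ act by $\tilde X_k\mapsto(I-P_k)\tilde X_k(I-Q_k)$, and let $\Pi=I-\Pi^\perp$. These are orthogonal projections on real tensors, and $\|\Pi^\perp\mathcal G\|\le1/2$. For $w_k\ge1$ we have $P_k\preceq4\tilde G_k\tilde G_k^H$ and $Q_k\preceq4\tilde G_k^H\tilde G_k$. Hence
$$d_3^{-1}\sum_kP_k(i,i)\le4\alpha,\qquad d_3^{-1}\sum_kQ_k(j,j)\le4\alpha,$$
and $\|\Pi e\|_F^2\le8\alpha$ for every standard basis tensor $e$.

*Step 2: concentration.* Let $\mathcal X$ have independent centered entries, bounded by $B$ and of variance at most $\sigma^2$. Suppose the variances sum to at most $v^2$ on each horizontal or lateral slice. Then w.h.p.
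$$\|\mathcal X\|+\frac{\|\Pi\mathcal X\|_{\infty,2}}{\sqrt\alpha}\le C(v\sqrt\ell+B\ell),\qquad\|\Pi\mathcal X\|_\infty\le C(\sigma\sqrt{\alpha\ell}+B\alpha\ell).\tag{10}$$
This follows from Bernstein's inequality and a union bound, applied as follows.

- The slice $\tilde X_k=\sum\mathcal X_{ijt}\,\omega^{kt}e_ie_j^\top$ has Bernstein parameters $B$ and $v$.
- The entry $(\Pi\mathcal X)_e=\sum_f\mathcal X_f\langle\Pi e,\Pi f\rangle$ has coefficients bounded by $8\alpha$, with squares summing to at most $8\alpha$.
- The $k$th Fourier slice of $\Pi\mathcal X$ is $P_k\tilde X_k(I-Q_k)+\tilde X_kQ_k$. In horizontal slice $i$, the first part has Frobenius norm at most $2\sqrt\alpha\|\mathcal X\|$. The second is $\sum_{j,t}\mathcal X_{ijt}z_{jt}$, for fixed vectors with $\|z_{jt}\|^2\le4\alpha$. Lateral slices are symmetric.

Define $[\mathcal Z]=\max\{\|\mathcal Z\|_\infty/\nu,\ \|\mathcal Z\|_{\infty,2}/\sqrt\alpha\}$, so that $[\mathcal G]\le1$. Fix $\mathcal Z$, let $\Omega'$ be a Bernoulli set of rate $q\ge C_1\alpha\ell/12$, and put $\mathcal X=(I-q^{-1}\mathcal P_{\Omega'})\mathcal Z$. Apply (10) with $B=\nu[\mathcal Z]/q$, $\sigma=\nu[\mathcal Z]/\sqrt q$ and $v=[\mathcal Z]\sqrt{\alpha/q}$. Since $\nu\le\alpha$, for large $C_1$ we get w.h.p.
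$$\|\mathcal X\|+[\Pi\mathcal X]\le[\mathcal Z]/20.\tag{11}$$

The set $\Lambda$ has rate $p'=(1-\gamma)p\ge p/2$. The operator $\Pi(I-\mathcal P_\Lambda/p')\Pi$ is a sum of independent centered terms with $B,v^2\le8\alpha/p'$. So its norm is at most $1/2$ w.h.p., and then
$$\|\Pi\mathcal H\|_F\le2p^{-1/2}\|\mathcal P_\Lambda\Pi\mathcal H\|_F\quad\text{for all }\mathcal H.\tag{12}$$

*Step 3: golfing.* Let $J=\lceil\ell\rceil$, and let $\beta_1,\dots,\beta_J$ be proportional to $m^{-2}+J^{-1}$ with sum one. Realize $\Lambda$ as a union of independent Bernoulli sets $\Omega_m$ with rates
$$q_m=1-(1-p')^{\beta_m}\ge\beta_mp'\ge p\,(m^{-2}+J^{-1})/6.$$
In particular, $q_m\ge C_1\alpha\ell/12$.

Independently, draw $\Sigma^+$ with independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability $\eta p$. Obtain $\Sigma^-$ by reversing its signs on $\Lambda$. Then $\Sigma=(\Sigma^++\Sigma^-)/2$ has the required joint law with $\Lambda$, and each $\Sigma^\pm$ separately is independent of $(\Omega_m)_m$. By (10) with $B=\lambda$, $\sigma=\lambda\sqrt{\eta p}$ and $v=\lambda\sqrt{\eta pn}$, w.h.p.
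$$\|\lambda\Sigma^\pm\|+[\lambda\Pi\Sigma^\pm]\le1/20.$$

Set $\mathcal Z_0=\mathcal G-\lambda\Pi\Sigma$ and
$$\mathcal X_m=(I-q_m^{-1}\mathcal P_{\Omega_m})\mathcal Z_{m-1},\qquad\mathcal Z_m=\Pi\mathcal X_m,\qquad\mathcal Y=\lambda\Sigma+\sum_{m=1}^Jq_m^{-1}\mathcal P_{\Omega_m}\mathcal Z_{m-1}.$$
With $\Sigma^\pm$ in place of $\Sigma$, (11) applies at every step and gives $\|\mathcal X_m\|,[\mathcal Z_m]\le2\cdot20^{-m}$. The recursion is affine in $\Sigma$, so these bounds hold for $\Sigma$ by averaging. The total failure probability is at most $(2J+3)(4n)^{-3}\le1/(4n)$.

Telescoping gives $\Pi\mathcal Y=\Pi\mathcal G-\mathcal Z_J$ and $\Pi^\perp\mathcal Y=\Pi^\perp(\mathcal G+\lambda\Sigma-\sum_m\mathcal X_m)$. Therefore
$$\|\Pi^\perp\mathcal Y\|\le\tfrac12+\tfrac1{20}+\tfrac2{19}<\tfrac23,\qquad\|\mathcal P_\Lambda\mathcal Y\|_\infty\le\frac{12\nu}p\sum_{m\ge1}m^220^{1-m}\le\frac\lambda2.$$

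*Step 4: uniqueness.* Given $\mathcal H$, let $\mathcal N$ be the slicewise polar factor of $\Pi^\perp\mathcal H$. It vanishes on the slices with $w_k<1$, so $\Pi\mathcal G+\mathcal N\in\partial_w$ by (2). Moving from $\mathcal L^*$ to $\mathcal L^*+\mathcal H$ thus raises the objective by at least
$$\langle\Pi\mathcal G-\lambda\Sigma,\mathcal H\rangle+\|\Pi^\perp\mathcal H\|_\star+\lambda\|\mathcal P_\Lambda\mathcal H\|_1.$$
Since $\Pi\mathcal G-\lambda\Sigma=\mathcal P_\Lambda\mathcal Y-\Pi^\perp\mathcal Y+\mathcal Z_J$, this is at least
$$\tfrac13\|\Pi^\perp\mathcal H\|_\star+\tfrac\lambda2\|\mathcal P_\Lambda\mathcal H\|_1-\|\mathcal Z_J\|_F\|\Pi\mathcal H\|_F.$$

By (12) and $\|\cdot\|_F\le\sqrt{d_3}\|\cdot\|_\star$,
$$\|\Pi\mathcal H\|_F\le2\sqrt{d_3/p}\,\big(\|\mathcal P_\Lambda\mathcal H\|_1+\|\Pi^\perp\mathcal H\|_\star\big).$$
Also, because $\nu\le p$,
$$2\sqrt{d_3/p}\,\|\mathcal Z_J\|_F\le4n\,20^{-J}\nu/\sqrt p\le\nu/(4\sqrt p)<\min\{1/3,\lambda/2\}.$$
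So the increase is positive unless $\Pi^\perp\mathcal H=\mathcal P_\Lambda\mathcal H=0$, which forces $\mathcal H=0$.

For (9), take $p=C_1\ell^2(\alpha+2\gamma n\nu^2)$. If $p\le1/2$, then $\eta\le2\gamma$ and $w$ succeeds at rate $p$. Otherwise $p_w\le1<2p$. ∎

### 5.4. Proof of Theorem 1(II)

We may assume that $w$ succeeds at some rate $p$. Put $R=\sqrt{\gamma n}$. Part (I) gives $\mu\le2p$. Apply (9) to TNN with $\mathcal G=\mathcal E$. By (1) and $p_{\mathbf 1}\le1$,
$$p_{\mathbf 1}\le C\ell^2\big(p+\min\{1,R^2p^2\}\big)\le C\ell^2(1+R)\,p.\tag{13}$$

It remains to prove $p_{\mathbf 1}\le C\ell^2d_3p$. This is trivial if $pd_3>1/2$, and follows from the first inequality in (13) if $R^2p\le20$.

Otherwise Lemma 3 applies with $s=1$, and its failure probability is at most $e^{-R^2p/20}<1/2$. Apply it to the frequency of smallest weight. Its event meets the success event, so $w_{\min}>\lambda\theta_0$, where $\theta_0^2=R^2p/8>1$.

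Take $\mathcal G$ and $\mathcal G'\in\partial_{\mathbf 1}$ from Section 5.1, with $\mathbb P(A)\ge1/2$. Lemma 2 gives $\|\mathcal G'\|_{\infty,2}^2\le2p$. By Parseval, each tube of $\mathcal G'$ has Euclidean norm at most $1/w_{\min}$ times that of the same tube of $\mathcal G$. With (7),
$$\|\mathcal G'\|_\infty\le\sqrt{d_3}\,\|\mathcal G\|_\infty/w_{\min}\le2p\sqrt{d_3}/\theta_0.$$
Hence $\|\mathcal G'\|_\infty\le2pd_3$ and $R^2\|\mathcal G'\|_\infty^2\le32pd_3$. Now (9), applied to $\mathcal G'$, gives the claim. Take the infimum over $p$. ∎

### 5.5. Proof of Theorem 2

Write $d=d_1=d_2$ and $R=\sqrt{\gamma n}$. Let $b=\min\{d,\lfloor R\rfloor\}$, and let $s$ be the largest power of 3 not exceeding $d_3b/(2R)$. Since $dd_3\ge R^2$, we have $d_3b/R\ge g/2$. Thus
$$\frac g{12}\le s\le\frac{d_3}2,\qquad\frac1{6R}\le\beta:=\frac s{d_3b}\le\frac1{2R}.$$

*A flat sequence with biased signs.* We use the ternary form of the Rudin–Shapiro recursion [19, 20]. Let $\zeta=e^{2\pi\mathrm i/3}$, $\Phi^{(0)}_j=1$ and
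$$\Phi_j^{(m+1)}(z)=\sum_{l=0}^2\zeta^{jl}z^{l3^m}\Phi_l^{(m)}(z),\qquad j=0,1,2.$$
By induction, $\Phi_j^{(m)}$ has $3^m$ coefficients, all cube roots of unity, and $\sum_j|\Phi_j^{(m)}(z)|^2=3^{m+1}$ for $|z|=1$.

Take $3^m=s$. For $0\le k<s$, let $c_k=c_{-k}$ be twice the real part of the $k$th coefficient of $\Phi_0^{(m)}$. Then $c_k\in\{2,-1\}$, so $\operatorname{sgn}c_k=(2c_k-1)/3$. Moreover,
$$\Big|\sum_{|k|<s}c_kz^k\Big|\le4\sqrt{3s}+2\le9\sqrt s\qquad(|z|=1).\tag{14}$$

Let $u\in\mathbb R^d$ equal $b^{-1/2}$ on $b$ coordinates and zero elsewhere. For $|k|<s$, set
$$\tilde L^*_k=\operatorname{sgn}(c_k)\,uu^\top,\qquad w_k=|c_k|,\qquad\tilde G_k=c_k\,uu^\top.$$
At the other frequencies set $\tilde L^*_k=\tilde G_k=0$ and $w_k=1$. Then $\mathcal L^*$ is real, has tubal rank one, and satisfies $\beta\le\mu\le2\beta$. Also $\mathcal G\in\partial_w$.

*SwTNN succeeds.* We have $\|\mathcal G\|_{\infty,2}^2\le8\beta$, and (14) gives $\|\mathcal G\|_\infty\le9\beta/\sqrt s$. By (9),
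$$p_w\le C\ell^2(\beta+R^2\beta^2/s)\le C\ell^2/g.$$

*TNN needs a constant rate.* Suppose TNN succeeds at rate $p$ with parameter $\lambda$. Theorem 1(I) gives $p\ge1/(12R)$. So the binomial variable $|\Gamma|$ has mean $pdR^2\ge R/12$, which is large. By Chebyshev's inequality, some successful outcome has $|\Gamma|\ge pdR^2/2$. Its certificate satisfies $\lambda^2|\Gamma|\le\|\mathcal Y\|_F^2\le d$, so $\lambda^2\le2/(pR^2)$. By (7), there is $\mathcal G^\circ\in\partial_{\mathbf 1}$ with
$$\|\mathcal G^\circ\|_\infty\le\sqrt{8p}/R.\tag{15}$$

Let $\tilde F_k=(1-|k|/s)\,uu^\top$ for $|k|<s$, and $\tilde F_k=0$ otherwise. The Fejér kernel is nonnegative, so $\mathcal F\ge0$ and $\|\mathcal F\|_1=b$. By (2), $u^\top\tilde G^\circ_ku=(2c_k-1)/3$ for $|k|<s$. Hence
$$\langle\mathcal G^\circ,\mathcal F\rangle=\tfrac23\langle\mathcal G,\mathcal F\rangle-\frac s{3d_3}.$$
Dividing by $b$ gives, for $s\ge36^2$,
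$$\|\mathcal G^\circ\|_\infty\ge\frac\beta3-\frac{6\beta}{\sqrt s}\ge\frac1{36R}.$$
Comparison with (15) yields $p\ge1/(8\cdot36^2)$. ∎

### 5.6. Proof of Theorem 3

(I) Take any pair $(\theta,\mathcal G)$ in (5), with value $\rho$, and rescale $w$ so that $\theta=1$. Put $\nu=\|\mathcal G\|_\infty$. If some $w_k<1$, then $\rho\ge1/d_3$. Otherwise $\rho\ge n\nu^2\ge\|\mathcal G\|_{\infty,2}^2\ge\mu$. In both cases $\rho\ge1/n$. Since $\nu\le n\nu^2+1/n$, we get $\alpha\le3\rho$. Choose the pair with $\rho\le2\rho_w$ and apply Lemma 4, using $\eta\le1$.

(II) Let $A_0$ be the event that $\mathcal L^*$ is a minimizer for some $w\in\mathcal W$ and $\lambda>0$. Suppose $\mathbb P(A_0)\ge1/2$. We show that $\inf_{\mathcal W}\rho_w\le514p/\gamma$, and may assume $p\le1/2$.

For each outcome in $A_0$, choose $w$ and a certificate $\mathcal Y$, scaled so that $\lambda=1$. By (2), $\mathcal Y$ is nonzero on every horizontal slice where $\mathcal L^*$ is nonzero. Such a slice must be sampled, so $1/2\le pd_2d_3=\kappa d_2$.

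Apply Lemma 3 to all sets $K$ of size $s$.

- If $\kappa\le1/2$, the total failure probability is at most $d_3e^{-\gamma d_1/40}$.
- If $\kappa>1/2$, it is at most $2^{d_3}e^{-\gamma d_1d_2/40}$.

Both are at most $1/4$ by the size condition. So there is $A\subseteq A_0$ with $\mathbb P(A)\ge1/4$ on which at most $s-1<2\kappa$ of the chosen weights are at most $\theta_0$.

Let $(\bar w,\mathcal G)=\mathbb E[(w,\mathcal Y)\mid A]$. Then $\bar w\in\mathcal W$ and $\|\mathcal G\|_\infty\le4p$, and the joint convexity in Lemma 1 gives $\mathcal G\in\partial_{\bar w}$. If $\bar w_k<\theta_0/2$, then $\mathbb P(w_k\le\theta_0\mid A)\ge1/2$ by Markov's inequality. There are therefore at most $4\kappa$ such $k$. Taking $\theta=\theta_0/2$ in (5) gives
$$\rho_{\bar w}\le4p+64np^2/\theta_0^2=4p+512p/\gamma\le514p/\gamma.\qquad∎$$

## 6. CONCLUSION

For $d\times d\times d_3$ tensors, slice weights can lower the exact recovery threshold by a factor of $1+\min\{d_3,\sqrt{\gamma dd_3}\}$ and no more, up to log factors. Against missing entries alone, the gain is at most polylogarithmic. Against corruption it can be polynomial, because even bounded weights can flatten a subgradient of the norm.
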